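# Replacing Labels with Priors: Sharp Limits of Confidence Calibration under Beta Class-Conditional Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence calibration estimates, from a confidence score $S$, the probability that a prediction is correct ($H=1$). Dong et al. (2025) assume that the scores of correct and of wrong predictions are both beta distributed, with a nondecreasing calibration curve. They state that order $\varepsilon^{-2}\ln(1/\delta)$ labeled samples give the curve to $L^1$ error $\varepsilon$ with probability $1-\delta$. This paper determines how many of those labels can be replaced by unlabeled scores when that prior holds exactly.

If the curve is not constant, we prove that the classifier is perfectly calibrated if and only if the first five moments of its scores are those of a beta distribution. Four moments do not suffice. On the models where $\mathrm{Cov}(S,H)$ and $E[S(1-S)]$ are both at least $\gamma>0$, the five-moment defect matches the true calibration error up to factors depending only on $\gamma$. It is therefore a consistent calibration measure on this class that uses no labels.

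Estimating the curve or the calibration error to accuracy $\varepsilon$ does need labels. On the same class, for small $\varepsilon,\gamma,\delta$, the optimal number is
$$\Theta\!\left(\frac{\ln(1/\delta)}{\varepsilon(\varepsilon+\gamma)}\right),$$
with absolute constants. The upper bound uses a finite but non-explicit number of unlabeled scores. The lower bound holds even when the score distribution is known.

## 1 Introduction

A classifier used in medicine or industrial control should report how likely it is to be right. Checking and correcting these reports normally takes labeled data. Labels are expensive, whereas confidence scores can be collected simply by running the classifier.

Dong et al. (2025) reduce the cost with a prior. They take the scores within each class to be beta distributed, which gives the three-parameter curves of Kull et al. (2017). Their Theorem 4 states that $3\ln(1/\delta)/(2\varepsilon^2)$ labeled samples suffice. Their metric $TCE_{bpm}$ then uses a second beta law, fitted by two moments, for the pooled scores.

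These two uses of the beta family are in tension. Under the first, the pooled scores follow a mixture of two betas. We show that, for a nonconstant curve, this mixture is itself beta only when the classifier is perfectly calibrated. The misfit of the pooled beta law thus carries information about calibration, and it can be seen without labels. This leads to our question: *under the beta prior, how many labels are really needed?*

Our contributions, all for the beta prior with a nondecreasing curve, are as follows.

- **Five moments decide calibration.** For nonconstant curves, five moments of the unlabeled scores decide whether the classifier is calibrated, and the first four do not (Theorem 2). When $\mathrm{Cov}(S,H)\ge\gamma$ and $E[S(1-S)]\ge\gamma$ for a fixed $\gamma>0$, they give a consistent calibration measure with both exponents equal to one (Theorem 3).
- **Scores leave at most two nonconstant curves.** We list every ambiguous pair (Theorem 1).
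- **The label complexity is determined up to absolute constants.** On the same class, for small $\varepsilon,\gamma,\delta$ and enough unlabeled scores, it is $\ln(1/\delta)/(\varepsilon(\varepsilon+\gamma))$ (Theorems 4 and 5). For fixed $\gamma>0$, the rate $\varepsilon^{-2}$ improves to $\varepsilon^{-1}$ and no further. On the whole prior it cannot be improved.

## 2 Background and Related Work

### 2.1 Confidence Calibration

The calibration curve is $g(s)=P(H=1\mid S=s)$, and the classifier is perfectly calibrated if $g(S)=S$ almost surely. Write $f_{a,b}$ for the $\mathrm{Beta}(a,b)$ density.

**Definition 1 (Beta prior).** A *model* $D$ is a law of $(S,H)$ whose densities on $\{H=0\}$ and $\{H=1\}$ are
$$p_0=(1-\pi)f_{a_0,b_0},\qquad p_1=\pi f_{a_1,b_1},$$
where $0<\pi<1$, $\alpha=a_1-a_0\ge0$ and $\beta=b_0-b_1\ge0$. Its parameter is $\vartheta=(\pi,a_0,b_0,a_1,b_1)$.

The score density is $f=p_0+p_1$, with distribution function $F_D$ and moments $m_k$. For a constant $c$ determined by $\vartheta$,
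$$g(s)=\frac{p_1(s)}{f(s)}=\frac1{1+e^{c}s^{-\alpha}(1-s)^{\beta}}.$$
If $\mu_0,\mu_1$ are the class means, then $\mathrm{Cov}(S,H)=\pi(1-\pi)(\mu_1-\mu_0)$. This is positive exactly when $g$ is not constant.

**Definition 2 (Informative models).** For $\gamma\ge0$, $\mathcal M_\gamma$ is the set of models with $\mathrm{Cov}(S,H)\ge\gamma$ and $E[S(1-S)]\ge\gamma$.

Thus $\mathcal M_0$ is the whole prior. For small $\gamma>0$, the class $\mathcal M_\gamma$ still contains shape parameters arbitrarily close to $0$ and to $\infty$.

### 2.2 Estimates of Calibration Curve

An estimator receives $N$ labeled pairs and $M$ unlabeled scores, all drawn independently from $D$. It is *$(\varepsilon,\delta)$-accurate* on a class if, for every model in the class, $\int|\hat g-g|f\le\varepsilon$ with probability at least $1-\delta$. This is the loss in Theorem 4 of Dong et al., which is the best label bound we know of for this prior. Our proofs do not use their theorems.

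### 2.3 Estimates of Calibration Error

The true calibration error is $TCE(D)=E|g(S)-S|$. An estimator of it is $(\varepsilon,\delta)$-accurate if it errs by at most $\varepsilon$ with probability at least $1-\delta$.

The distance to calibration, $dCE(D)$, is the least Wasserstein distance from $D$ to a perfectly calibrated law, for the cost $|s-s'|+|h-h'|$. A metric is *consistent* if it lies between constant multiples of positive powers of $dCE$ (Błasiok et al. 2023). Dong et al. state that $TCE_{bpm}$, which needs labels, is consistent under additional Lipschitz hypotheses.

### 2.4 Combining Priors with Unlabeled Data

Castelli and Cover (1995) showed that the error decays exponentially in the number of labels when a known mixture is identifiable up to swapping its classes. Ţifrea et al. (2023) obtained minimax rates for symmetric Gaussian mixtures. Unlabeled scores have been used for calibration and evaluation by Brümmer and Garcia-Romero (2014), Ji et al. (2020) and Shanmugam et al. (2025). Kato (2026) derives label-free calibration certificates from a different source, logical coherence.

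Beta mixtures are not identifiable in general (Ahmad and Al-Hussaini 1982). Nguyen and Gupta (2026) study the identity behind this,
$$f_{a,b}=\tfrac{b}{a+b}f_{a,b+1}+\tfrac{a}{a+b}f_{a+1,b}.\tag{1}$$
Its right side is precisely a calibrated model. Ahmad et al. (2025) prove identifiability with probability one for two components. That does not yield a uniform label bound, and the exceptional models turn out to determine the minimax rate.

We borrow two further ideas. Counting density crossings to bound the number of moments is the method of Kalai et al. (2010) for Gaussian mixtures. Our crossing bound is a special case of the theorem of Li et al. (2003) that two trinomials have at most five isolated common positive roots; we include a short proof. Four-term identities like those in Theorem 1 also occur in Lebl's (2011) classification of maps between hyperquadrics.

## 3 Method

Three questions are studied: how to estimate the curve with few labels, how to measure calibration with none, and what these procedures guarantee. For two models, put
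$$TV=\tfrac12\sum_j\int|p_j-p_j'|,\qquad h^2=\tfrac12\sum_j\int\bigl(\sqrt{p_j}-\sqrt{p_j'}\bigr)^2 .$$

### 3.1 Estimating Calibration Curve

The scores select at most two candidates, and the labels choose between them.

**Algorithm 1 (Estimating the curve).** The inputs are $\gamma>0$, $\varepsilon$, $\delta$, the labeled pairs, and the empirical distribution function $\hat F$ of the unlabeled scores.

1. Set $\rho=\gamma\varepsilon/500$ and take $\eta=\eta(\gamma,\rho)$ from Lemma 5. Let $\mathcal C=\{D\in\mathcal M_\gamma:\|F_D-\hat F\|_\infty<\eta\}$. If it is empty, return any model.
2. Pick $D^1\in\mathcal C$. Pick $D^2\in\mathcal C$ with $TV(D^1,D^2)>\rho$; if there is none, return $D^1$.
3. Form $\lceil8\ln(2/\delta)\rceil$ blocks of $\lceil60/(\gamma\varepsilon)\rceil$ labeled pairs. Each block votes for the candidate with the larger likelihood. Return the winner.

The estimates are the curve and the $TCE$ of the returned model.

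### 3.2 Measuring Calibration without Labels

**Algorithm 2 (Five-moment defect).** The inputs are $m_1,\dots,m_5$.

1. Set $a=m_1(m_1-m_2)/(m_2-m_1^2)$ and $b=a(1-m_1)/m_1$.
2. Return
$$R=\max_{k=3,4,5}\Bigl|m_k-\prod_{i=0}^{k-1}\frac{a+i}{a+b+i}\Bigr|.$$

Step 1 is the beta fit used inside $TCE_{bpm}$. Step 2 measures its error in the next three moments.

### 3.3 Theoretical Guarantee

All proofs are in Appendix A.

**Identifiability.** Call two distinct models *twins* if they have nonconstant curves and the same score distribution.

**Theorem 1.** *The twin pairs are exactly the following. Here $\lambda>0$, and $w$ is the multiple of an arbitrary beta density that makes the total mass one.*

| Row | $f/w$ | $(p_0,p_1)/w$ | $(p_0',p_1')/w$ |
|---|---|---|---|
| 1 | $1+\lambda s$ | $(1-s,\ (1+\lambda)s)$ | $(1,\ \lambda s)$ |
| 2 | $1+\lambda(1-s)$ | $((1+\lambda)(1-s),\ s)$ | $(\lambda(1-s),\ 1)$ |
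| 3 | $1-s+s^2$ | $(1-s,\ s^2)$ | $((1-s)^2,\ s)$ |
| 4 | $1+s^2$ | $(1,\ s^2)$ | $((1-s)^2,\ 2s)$ |
| 5 | $1+(1-s)^2$ | $((1-s)^2,\ 1)$ | $(2(1-s),\ s^2)$ |

*A model has at most one twin, and a calibrated model has none. Twins satisfy*
$$h^2\ge\tfrac16\,\mathrm{Cov}(S,H)\cdot TV,\tag{2}$$
*with the covariance taken under either of them.*

For example, the score density $\frac65(1-s+s^2)$ belongs both to a classifier that is overconfident everywhere and to one that is underconfident everywhere.

**Consistency.** The ambiguity never involves a calibrated model, so calibration itself can be read from the scores.

**Theorem 2.**

*(a) A model with a nonconstant curve is perfectly calibrated if and only if $R=0$.*

*(b) Every calibrated model is a limit of uncalibrated models with the same $m_1,\dots,m_4$.*

**Theorem 3.** *For each $\gamma>0$ there are constants $0<c_\gamma\le C_\gamma<\infty$ such that every $D\in\mathcal M_\gamma$ satisfies*
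$$c_\gamma\,TCE(D)\le R(D)\le C_\gamma\,dCE(D)\le C_\gamma\,TCE(D).$$

**Corollary 1.** *On $\mathcal M_\gamma$ with $\gamma>0$, perfect calibration can be distinguished from $TCE\ge\varepsilon$, with error probability $\delta$, using $O_\gamma(\varepsilon^{-2}\ln(2/\delta))$ scores and no labels.*

**Sample Efficiency.** Accuracy in the following statements holds both for the curve and for $TCE$.

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$.*

*(a) On the whole prior, $N\ge200\ln(2/\delta)/\varepsilon^2$ labels suffice for $(\varepsilon,\delta)$-accuracy, with $M=0$.*

*(b) For $\gamma>0$, Algorithm 1 is $(\varepsilon,\delta)$-accurate on $\mathcal M_\gamma$ with $N=O(\ln(2/\delta)/(\gamma\varepsilon))$ and $M=\lceil\ln(4/\delta)/(2\eta^2)\rceil$. The constant in $N$ is absolute, and $\eta>0$ depends only on $\gamma$ and $\varepsilon$.*

*(c) If the score distribution is known and $\mathrm{Cov}(S,H)\ge\gamma>0$, then $N\ge6\ln(1/\delta)/(\gamma\varepsilon)$ suffices.*

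**Theorem 5.** *Let $0<\varepsilon\le1/200$, $0\le\gamma\le1/200$ and $0<\delta\le1/8$. Any estimator of the curve, or of $TCE$, that is $(\varepsilon,\delta)$-accurate on $\mathcal M_\gamma$ has*
$$N\ge\frac{\ln(1/(4\delta))}{140\,\varepsilon\max(\varepsilon,\gamma)},$$
*even if it knows the score distribution. If it may also choose adaptively the scores at which labels are drawn, it still needs $N\ge\ln(1/(4\delta))/(10\varepsilon)$.*

On compact parameter sets, the scheme of Castelli and Cover removes $\varepsilon$ from the label count.

**Proposition 1.** *On a compact parameter set $\mathcal K$ of models with nonconstant curves, $N=O_{\mathcal K}(\ln(2/\delta))$ and $M=O_{\mathcal K}(\varepsilon^{-2}\ln(2/\delta))$ suffice for $(\varepsilon,\delta)$-accuracy.*

## 4 Constructing Distributions to Limit Every Estimator

**The hard pair.** Put $\bar\gamma=\max(\varepsilon,\gamma)$ and
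$$m=10\varepsilon,\qquad n=\frac1{8\bar\gamma}-1,\qquad a=mn,\qquad b=(1-m)n.$$
Theorem 5 uses the models
$$D:\ (p_0,p_1)=\Bigl(\tfrac{1-m}2f_{a,b+1},\ \tfrac{1+m}2f_{a+1,b}\Bigr),\qquad D':\ (p_0',p_1')=\Bigl(\tfrac12f_{a,b},\ \tfrac12f_{a+1,b}\Bigr).\tag{3}$$
They are the twins of row 1 with $w=f_{a,b}/2$ and $\lambda=1/m$. When $\varepsilon\ll\gamma$, the shape $a$ is small, of order $\varepsilon/\gamma$. Small shapes are not exotic: the pooled score laws in the simulations of Dong et al. have second shape between $0.03$ and $0.22$.

**Neither condition in Theorem 3 can be dropped.** We use $|E[(H-S)S]|\le3\,dCE$, proved in (5) below.

First, let $S$ be uniform and independent of a fair label. Then $dCE\ge1/36$, but by (1) a calibrated model has the same scores. Without the covariance condition, no label-free metric is consistent.

Second, take $\pi=1/2$ and class laws $\mathrm{Beta}(t,3t)$ and $\mathrm{Beta}(3t,t)$, and let $t\to0$. The covariance is $1/8$ and $E[(H-S)S]\to-1/8$, so $dCE$ stays away from zero. However, $0\le s-s^k\le4s(1-s)$ for $1\le k\le5$, which gives $R\le4E[S(1-S)]\to0$.

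## 5 Results

The table collects the bounds for small $\varepsilon,\gamma,\delta$, with $L=\ln(1/\delta)$. All entries are proved; no experiments are reported.

| Task | Class | Labels | Unlabeled scores |
|---|---|---|---|
| Estimate $g$ or $TCE$ | whole prior | $\Theta(L/\varepsilon^2)$ | do not change the order |
| Estimate $g$ or $TCE$ | $\mathcal M_\gamma$ | $\Theta\bigl(L/(\varepsilon(\varepsilon+\gamma))\bigr)$ | $O_{\gamma,\varepsilon}(L)$ |
| Estimate $g$ or $TCE$ | compact $\mathcal K$, nonconstant curves | $O_{\mathcal K}(L)$ | $O_{\mathcal K}(L/\varepsilon^2)$ |
| Test calibration | $\mathcal M_\gamma$, $\gamma>0$ | $0$ | $O_\gamma(L/\varepsilon^2)$ |

For fixed $\gamma>0$, the score distribution determines $TCE$ up to a constant factor. Determining it up to an additive $\varepsilon$ takes order $1/\varepsilon$ labels.

## 6 Conclusion and Discussion

The beta prior constrains the scores as well as the curve. On informative models, this makes labels unnecessary for testing calibration and lowers the label cost of recalibration from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Twin models rule out any further gain in order.

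**Potential Impact, Limitations and Future Work.** The results also show how strong the prior is: any nonzero $R$ means that the classifier is miscalibrated or that the prior is wrong. Scores alone cannot certify the prior. For top-label confidence among $K$ classes, where $S\ge1/K$, it is at best an approximation.

The quantities $c_\gamma$, $C_\gamma$ and $\eta$ come from compactness and may be poor in practice. We do not claim that Algorithm 1 is computationally efficient. The optimal number of unlabeled scores in Theorem 4(b) remains open.

## Appendix A: Theory Proof

### A.1 Auxiliary Facts

We use three standard bounds.

- An empirical distribution function of $n$ samples has uniform error at least $t$ with probability at most $2e^{-2nt^2}$ (DKW; Massart 1990).
- The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-KL(P\|Q)}$ (Bretagnolle and Huber 1979).
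- The likelihood ratio test on $n$ samples has each error probability at most $(1-h^2)^n\le e^{-nh^2}$.

We also use the *sign principle*. If $\varphi$ is continuous and integrable on $(0,1)$ with at most $k$ zeros, some polynomial $P$ of degree at most $k$ has $P\varphi>0$ outside a finite set. To obtain it, place the roots of $P$ at the sign changes of $\varphi$.

The reflection $(S,H)\mapsto(1-S,1-H)$ preserves $\mathcal M_\gamma$ and exchanges $\alpha$ with $\beta$. Let $\mathcal L=\mathrm{span}\{1,\ln s,\ln(1-s)\}$, and let $G_D$ be the distribution function of $S+H$. Our estimators select models by open conditions, so the selections can be made measurably from a countable dense set.

**Lemma 1.**

*(a) A nonzero element of $\mathcal L$ has at most two zeros in $(0,1)$. Hence two distinct positive multiples of beta densities agree at no more than two points.*

*(b) Any two models satisfy $TV(D,D')\le5\|G_D-G_{D'}\|_\infty$.*

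*(c) Both $\int|g-g'|f$ and $|TCE(D)-TCE(D')|$ are at most $2\,TV(D,D')$.*

*Proof.* (a) A nonconstant element has derivative $x/s-y/(1-s)$, which vanishes at most once. For the second statement, take the logarithm of the ratio.

(b) By (a), the set of values of $S+H$ where $D$ has the larger density is a union of intervals with at most five endpoints inside $(0,2)$. There are at most two for each class, plus the point $1$.

(c) We have $(g-g')f=(1-g')(p_1-p_1')-g'(p_0-p_0')$ and $TCE=\int|(1-s)p_1-sp_0|$. ∎

**Lemma 2.** *Let $\gamma>0$. Every sequence in $\mathcal M_\gamma$ has a subsequence along which $\pi$ converges in $(0,1)$ and the class laws converge weakly to $\nu_0,\nu_1$, with one of two outcomes.*

- *Regular limit: $\vartheta$ converges to the parameter of a model in $\mathcal M_\gamma$.*
- *Singular limit: for some class $j$, $\nu_j$ is carried by a set $T$ equal to $\{0,1\}$ or to one point of $(0,1)$. The other law $\nu_{1-j}$ is a beta law or a point mass in $(0,1)\setminus T$.*

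*In the singular case, the limiting score law has an atom and determines the limiting $\pi,\nu_0,\nu_1$.*

*Proof.* The covariance condition gives $\pi(1-\pi)\ge\gamma$ and $\mu_1-\mu_0\ge4\gamma$. A beta law with mean $\mu$ and $r=1/(a+b+1)$ has variance $r\mu(1-\mu)$ and $E[S(1-S)]=(1-r)\mu(1-\mu)$. Pass to a subsequence along which $\pi$ and both pairs $(\mu,r)$ converge.

Each class then tends to a beta law with convergent shapes, to an interior point mass, or to a law on $\{0,1\}$. The two limits have different means. They are not both on $\{0,1\}$, because $E[S(1-S)]\ge\gamma$. This gives the two outcomes.

In the singular case, split the limiting score law into its absolutely continuous part, its part on $\{0,1\}$, and its individual interior atoms. Exactly two pieces are nonzero. They are $(1-\pi)\nu_0$ and $\pi\nu_1$, and their means tell which is which. ∎

For a singular limit, put $P_T=s(1-s)$ if $T=\{0,1\}$, and $P_T=(s-p)^2$ if $T=\{p\}$. This quadratic vanishes on $T$ and is positive on the rest of $[0,1]$.

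### A.2 The Proof of Theorem 1

Let $D,D'$ be twins. Since $f(s)\asymp s^{a_0-1}$ at $0$ and $f(s)\asymp(1-s)^{b_1-1}$ at $1$, we have $a_0=a_0'$ and $b_1=b_1'$. Dividing $f=f'$ by $s^{a_0-1}(1-s)^{b_1-1}$ gives, with positive coefficients,
$$Q(s):=A(1-s)^{\beta}-A'(1-s)^{\beta'}=B's^{\alpha'}-Bs^{\alpha}.\tag{4}$$
Here $Q\not\equiv0$, because $D\ne D'$.

The first expression is analytic at $0$, so $\alpha,\alpha'$ are integers. The second is analytic at $1$, so $\beta,\beta'$ are integers. Thus $Q$ is a polynomial of degree $d=\max(\alpha,\alpha')=\max(\beta,\beta')$.

If $Q(0)=Q'(0)=0$, the first expression gives $A=A'$ and $\beta=\beta'$, which is impossible. Hence $\min(\alpha,\alpha')\le1$, and likewise $\min(\beta,\beta')\le1$. If $d\ge2$, then $Q''$ is a nonzero multiple of both $s^{d-2}$ and $(1-s)^{d-2}$. Therefore $d\le2$.

*Case $d=2$.* After exchanging the models and rescaling, assume $\alpha=2$ and $B=1$. The leading coefficient forces $\beta'=2$ and $A'=1$. Equation (4) becomes
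$$A(1-s)^\beta-B's^{\alpha'}=1-2s,\qquad \beta,\alpha'\in\{0,1\}.$$
The choices $(\beta,\alpha')=(1,1),(0,1),(1,0)$ give rows 3, 4 and 5. The choice $(0,0)$ is impossible.

*Case $d\le1$.* The common sum $A(1-s)^\beta+Bs^\alpha$ is linear, and $(\alpha,\beta)\neq(0,0)$ determines its coefficients. The choice $(1,0)$ needs an increasing sum and $(0,1)$ a decreasing one. So one model has exponents $(1,1)$, and we obtain row 1 or row 2.

Conversely, every row is an identity. The score density determines $w$ up to a factor. No two listed sums are proportional, so a model has at most one twin. No listed model has $p_1/p_0=s/(1-s)$, so none is calibrated.

It remains to prove (2). By reflection, rows 1, 3 and 4 suffice. We use $TV=\int|p_1-p_1'|$ and $1-\sqrt{1-x}\ge x/2$.

- In row 1, $TV=\int sw$, and both models have $\mu_1=\int s^2w/\int sw$. Thus $h^2\ge\frac12\int(1-\sqrt{1-s})^2w\ge\frac18\mu_1TV$. Also $\mathrm{Cov}(S,H)\le\mu_1/4$.
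- In row 3, $TV=\int s(1-s)w$ and $h^2\ge\frac18\int[s(1-s)^2+(1-s)s^2]w=TV/8$.
- In row 4, $TV\le2\int sw$ and $h^2\ge\frac12\int s(\sqrt2-\sqrt s)^2w\ge\frac1{12}\int sw\ge TV/24$.

Since the covariance is at most $1/4$, inequality (2) holds in each case. ∎

### A.3 The Proof of Theorem 2

**Lemma 3.** *Let $f$ be the score density of a model with a nonconstant curve, and let $\xi$ be a beta density. Then $f=\xi$, or $f-\xi$ has at most five zeros in $(0,1)$.*

*Proof.* Write $\Psi=f/\xi-1=q_0+q_1-1$, where $q_j=A_js^{u_j}(1-s)^{v_j}$ and $A_j>0$. With $\ell_j=u_j(1-s)-v_js$,
$$s(1-s)\Psi'=q_0\ell_0+q_1\ell_1,\qquad \ell_1-\ell_0=\alpha(1-s)+\beta s>0.$$
So every critical point lies in the interval $I=\{s\in(0,1):\ell_0<0<\ell_1\}$. On $I$, the critical points are the zeros of $\Lambda=\ln(q_1\ell_1)-\ln(-q_0\ell_0)$. Now
$$s(1-s)\ell_0\ell_1\Lambda'=(\ell_1-\ell_0)\ell_0\ell_1+s(1-s)(\ell_1'\ell_0-\ell_0'\ell_1).$$
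The last bracket is constant, so this is a polynomial of degree at most three. Hence $\Lambda$ has at most four zeros, unless it vanishes on all of a nonempty $I$.

In the first case, Rolle's theorem gives $\Psi$ at most five zeros. In the second, $\Psi$ is constant by analyticity, and $f=\xi$ because both integrate to one. ∎

**Lemma 4.** *At a calibrated model, the Jacobian of $\vartheta\mapsto(m_1,\dots,m_5)$ is invertible.*

*Proof.* Fix a direction $v\ne0$ and put $L_j=\partial_v\ln p_j\in\mathcal L$. These are not both zero: their logarithmic coefficients are the changes in the shapes, and if those vanish then $L_1=\partial_v\pi/\pi$.

Calibration gives $p_0=(1-s)f$ and $p_1=sf$. Thus $\partial_vf=fK$, where
$$K=(1-s)L_0+sL_1=(x+ys)\ln s+\bigl(x'+y'(1-s)\bigr)\ln(1-s)+P$$
with $P$ of degree at most one, and not all coefficients vanish. We have
$$K''=\frac{ys-x}{s^2}+\frac{y'(1-s)-x'}{(1-s)^2}.$$
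If $(x,y,x',y')\ne0$, this is a nonzero rational function with numerator of degree at most three. Then $K$ has at most five zeros. Otherwise $K=P\not\equiv0$ has at most one.

By the sign principle, $\partial_vf$ is not orthogonal to all polynomials of degree at most five. Since $\int\partial_vf=0$, some $\partial_vm_k$ with $1\le k\le5$ is nonzero. ∎

*Proof of Theorem 2.* (a) Calibration means $(\alpha,\beta,c)=(1,1,0)$, and then $f=f_{a_0,b_1}$. So $R=0$.

Conversely, suppose $R=0$, and let $\xi$ be the beta density fitted in Algorithm 2. Then $f-\xi$ is orthogonal to all polynomials of degree at most five. Lemma 3 and the sign principle give $f=\xi$. By (1), a calibrated model has this score density. It has no twin, so it equals the given model.

(b) A calibrated model has $\alpha=\beta=1$, so all nearby parameters define models. By Lemma 4 and the inverse function theorem, we can change $m_5$ by any small $t$ while fixing $m_1,\dots,m_4$. The resulting model has $R=|t|$, so it is uncalibrated for $t\ne0$. ∎

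### A.4 The Proof of Theorem 3 and Corollary 1

Put $U(D)=\max_{k=0,1,2}|E[(H-S)S^k]|$. Each function $(h-s)s^k$ is 3-Lipschitz and has mean zero under calibrated laws. Also, $(g(S),H)$ is calibrated. Hence
$$U\le3\,dCE\le3\,TCE.\tag{5}$$
It suffices to prove $TCE\le CR$ and $R\le CU$ on $\mathcal M_\gamma$.

**Step 1: near a calibrated model.** Use the smooth coordinates $x=(a_0,b_1)$ and $y=(\alpha-1,\beta-1,c)$. The calibrated models form the set $y=0$. With $\phi=(\ln s,-\ln(1-s),-1)$,
$$\operatorname{logit}g(s)=\operatorname{logit}s+y\cdot\phi(s).$$
Thus $TCE\le\frac14|y|\,E|\phi(S)|\le C|y|$ locally.

Let $\mathbf r(x,y)$ and $\mathbf u(x,y)$ be the vectors in $\mathbb R^3$ whose maximum norms are $R$ and $U$. Both are smooth and vanish on $y=0$.

The triple $(m_1,m_2,\mathbf r)$ is a triangular change of $(m_1,\dots,m_5)$. So $d\mathbf r$ has rank three at the calibrated model, by Lemma 4. Since $\partial_x\mathbf r=0$ there, $\partial_y\mathbf r$ is invertible.

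At the same point, the derivative of $\mathbf u$ in a $y$-direction $v$ has entries $\int s^{k}\,s(1-s)(v\cdot\phi)f$, for $k=0,1,2$. By Lemma 1(a) and the sign principle, they do not all vanish if $v\ne0$. So $\partial_y\mathbf u$ is invertible too.

Integrating these derivatives from $(x,0)$ to $(x,y)$ gives $R\asymp|y|\asymp U$ in a neighborhood. Both required inequalities hold there.

**Step 2: if $R\to0$ along a sequence in $\mathcal M_\gamma$, a subsequence converges to a calibrated model.** On $\mathcal M_\gamma$, Cauchy–Schwarz gives $\mathrm{Var}(S)\ge4\gamma^2$, and $m_1-m_2\ge\gamma$. So the fitted shapes stay in a compact subset of $(0,\infty)^2$.

Pass to a limit as in Lemma 2, with the fitted shapes converging too. The limiting score law $\nu$ has the first five moments of a beta density $\xi$. If the limit is regular, Theorem 2 shows that it is calibrated. We rule out the singular cases.

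- If $\nu_{1-j}$ is a point mass at $q$, then $P_T(s)(s-q)^2$ has integral zero under $\nu$ and positive integral under $\xi$.
- If $\nu_{1-j}$ is beta, the continuous part of $\nu$ has density $Af_{a,b}$ with $A<1$. By Lemma 1(a) and the sign principle, some $Q$ of degree at most two has $Q(Af_{a,b}-\xi)>0$ almost everywhere. Then $P_TQ$ has a larger integral under $\nu$ than under $\xi$.

Both polynomials have degree at most four, so either case is a contradiction.

**Step 3: the same conclusion holds if $U\to0$.** In the limit, the signed measure
$$\sigma=\pi(1-s)\nu_1-(1-\pi)s\,\nu_0$$
annihilates all polynomials of degree at most two. In a singular limit, class $j$ contributes zero to $\int P_T\,d\sigma$ and the other class contributes a nonzero amount. So the limit is regular. The density of $\sigma$ is then a difference of two positive multiples of beta densities. By Lemma 1(a) and the sign principle it vanishes, which is calibration.

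**Step 4: conclusion.** If $TCE\le CR$ failed for every $C$, there would be models $D_n$ with $TCE(D_n)>nR(D_n)$. Then $R(D_n)\to0$, and Steps 2 and 1 give a contradiction. The same argument with Step 3 proves $R\le CU$. ∎

For Corollary 1, note that $R$ is a Lipschitz function of the five moments on the compact set of vectors in $[0,1]^5$ with $m_2-m_1^2\ge2\gamma^2$ and $m_1-m_2\ge\gamma/2$. By Hoeffding's inequality, $O_\gamma(\varepsilon^{-2}\ln(2/\delta))$ scores put the empirical moments in this set and estimate $R$ within $c_\gamma\varepsilon/3$, with probability at least $1-\delta$. Reject calibration when the estimate exceeds $c_\gamma\varepsilon/2$. ∎

### A.5 The Proof of Theorem 4

**Lemma 5.** *For $\gamma,\rho>0$ there is $\eta>0$ with the following properties, for models in $\mathcal M_\gamma$ whose score distribution functions are pairwise within $2\eta$.*

*(i) Among any three of them, two have $TV\le\rho$.*

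*(ii) Any two with $TV\ge\rho$ have $h^2\ge\gamma\,TV/7$.*

*Proof.* Otherwise there are three sequences violating (i), or two violating (ii), with $\eta\to0$. In both cases the pairwise distances satisfy $TV\ge\rho$. Pass to limits by Lemma 2. The limiting score laws agree, so the limits are all regular or all singular.

If they are regular, $TV$ and $h^2$ converge by Scheffé's lemma. The limits are distinct models with a common score law and covariance at least $\gamma$. Three such models contradict Theorem 1. Two such models have $h^2\ge\gamma\,TV/6$ by (2), whereas the failure of (ii) gives $h^2\le\gamma\,TV/7$.

If they are singular, they coincide by Lemma 2. Fix $\kappa>0$. Choose a relatively open neighborhood $V$ of $T$, made of at most two intervals, with $\nu_{1-j}(\overline V)\le\kappa$. By weak convergence, the events $\{H=j\}$ and $\{S\in V\}$ differ by probability at most $\kappa+o(1)$ along each sequence. So for two of the sequences, uniformly in $t$,
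$$|P_n(S\le t,H=j)-P_n'(S\le t,H=j)|\le2\kappa+4\|F_n-F_n'\|_\infty+o(1).$$
Subtracting from the score distribution functions treats the other class. Since $\kappa$ is arbitrary, $\|G_n-G_n'\|_\infty\to0$. Lemma 1(b) gives $TV\to0$, a contradiction. ∎

*Proof of (a).* We use a minimum distance estimate in the manner of Yatracos (1985). Return any model whose $G$ is at uniform distance less than $\varepsilon/20$ from the empirical distribution function of $S+H$. By DKW, the true model qualifies with probability at least $1-\delta$. Lemma 1(b) then gives $TV\le\varepsilon/2$, and Lemma 1(c) gives both accuracy claims.

*Proof of (b).* By DKW, the true model $D$ lies in $\mathcal C$ with probability at least $1-\delta/2$. Condition on unlabeled scores for which it does. By Lemma 1(c), it is enough to return a model within $\varepsilon/2$ of $D$ in $TV$.

If the algorithm stops at step 2, its output is within $\rho$ of $D$. Otherwise, Lemma 5(i) puts $D$ within $\rho$ of a candidate, say $D^1$. If $TV(D^1,D^2)\le\varepsilon/4$, either output is good.

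In the remaining case, Lemma 5(ii) gives $h^2(D^1,D^2)\ge\gamma\varepsilon/28$. Under $D^1$, a block of size $n_0=\lceil60/(\gamma\varepsilon)\rceil$ votes wrongly with probability at most $e^{-60/28}<1/8$. Under $D$, this probability grows by at most $n_0\rho\le61/500<1/8$. By Hoeffding's inequality, at least half of the $k=\lceil8\ln(2/\delta)\rceil$ blocks vote wrongly with probability at most $e^{-k/8}\le\delta/2$.

*Proof of (c).* Theorem 1 leaves at most two candidates; if there are two, choose by likelihood ratio. Their curves differ by exactly $TV$ in $L^1(f)$, and their calibration errors differ by no more. If $TV\le\varepsilon$, either choice is good. Otherwise (2) bounds the error probability by $e^{-N\gamma\varepsilon/6}\le\delta$. ∎

### A.6 The Proof of Theorem 5

Take the pair (3). Here $m\le1/20$ and $n\ge24$. The covariances under $D$ and $D'$ are
$$\frac{1-m^2}{4(n+1)}\qquad\text{and}\qquad\frac{1-m}{4(n+1)}=2\bar\gamma(1-m)\ge\bar\gamma.$$
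Using the second class of $D'$, their common score law satisfies
$$E[S(1-S)]\ge\frac{(a+1)b}{2(n+1)(n+2)}\ge\frac{1-m}{4(n+1)}.$$
So both models lie in $\mathcal M_\gamma$. Moreover,
$$E[S]=\frac m2+\frac{mn+1}{2(n+1)}\le m+4\bar\gamma\le14\bar\gamma.$$

*The targets are separated.* The curves are
$$g(s)=\frac{(1+m)s}{m+s},\qquad g'(s)=\frac{s}{m+s}.$$
Since $g\ge g'$, we have $\int|g-g'|f=\pi-\pi'=m/2>2\varepsilon$.

Next, $g(s)\ge s$ everywhere, and $(s-g'(s))_+\le m\mathbf 1\{s>1-m\}$. Markov's inequality gives $P(S>1-m)\le14\bar\gamma/(1-m)\le1/8$. Therefore
$$TCE(D)-TCE(D')=\frac m2-2E(S-g'(S))_+\ge\frac m4>2\varepsilon.$$
An accurate estimator of either target thus gives a test between $D$ and $D'$ with both error probabilities at most $\delta$.

*The data are close.* Given $S=s$, the Kullback–Leibler divergence between the labels is at most their $\chi^2$ divergence,
$$\frac{(g(s)-g'(s))^2}{g'(s)(1-g'(s))}=ms.$$
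The score laws are identical. So the divergence between the full data sets is at most $NmE[S]\le140N\varepsilon\bar\gamma$, whatever $M$ is. The Bretagnolle–Huber inequality gives
$$2\delta\ge\tfrac12e^{-140N\varepsilon\bar\gamma},$$
which is the first claim. For adaptively chosen scores, the chain rule bounds the divergence by $Nm=10N\varepsilon$, which gives the second. ∎

### A.7 The Proof of Proposition 1

We first show that $\partial_vf\not\equiv0$ for $v\ne0$ at every model with a nonconstant curve. By reflection, assume $\alpha>0$. Suppose that $p_0L_0+p_1L_1=0$, where $L_j=\partial_v\ln p_j\in\mathcal L$. Neither $L_j$ is zero, since otherwise both would be.

Letting $s\to0$ gives $L_0\to0$, so $L_0$ is a nonzero multiple of $\ln(1-s)$. Hence $s^{-\alpha}(1-s)^\beta\ln(1-s)\in\mathcal L$. It follows that, for some constant $y$, the function
$$\bigl(s^{-\alpha}(1-s)^\beta-y\bigr)\ln(1-s)$$
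is analytic at $1$. But its first factor is asymptotic at $1$ to a nonzero multiple of $(1-s)^t$ for some $t\ge0$. No analytic function is asymptotic to a nonzero multiple of $(1-s)^t\ln(1-s)$, so this is a contradiction.

The map $\vartheta\mapsto F_\vartheta\in C[0,1]$ is therefore continuously differentiable with injective derivative on $\mathcal K$. By compactness, there are $r,c_1>0$ such that
$$\|F_\vartheta-F_{\vartheta'}\|_\infty\ge c_1|\vartheta-\vartheta'|\qquad\text{whenever }\vartheta,\vartheta'\in\mathcal K,\ |\vartheta-\vartheta'|\le r.$$
The joint law determines $\vartheta$. So, again by compactness, there is $t_0>0$ such that $\|G_\vartheta-G_{\vartheta'}\|_\infty\le2t_0$ implies $|\vartheta-\vartheta'|\le r$ on $\mathcal K$.

Return any $\vartheta'\in\mathcal K$ with $\|G_{\vartheta'}-\hat G\|_\infty<t_0$ and $\|F_{\vartheta'}-\hat F\|_\infty<c_2\varepsilon$, where $\hat G$ is computed from the labeled pairs. By DKW, the true parameter qualifies with probability at least $1-\delta$ at the stated sample sizes. Then $|\vartheta'-\vartheta|\le2c_2\varepsilon/c_1$. Since $TV$ is Lipschitz in the parameter on $\mathcal K$, Lemma 1(c) completes the proof for $c_2$ small enough. ∎
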